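# On Task Vectors and Finetuning Time: Any Accuracy Curve Is Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

Task arithmetic equals multitask gradient descent after one epoch, and later gradients tend to stay aligned with the first. This suggests that the quality of a merge depends mildly on the length of finetuning. We determine how badly this can fail. We construct two logistic regression tasks in six dimensions whose merged accuracy follows any prescribed pattern of about $(\eta K)^{1/3}$ values between epochs $K$ and $2K$, where $\eta$ is the step size. Throughout training, the task vectors are orthogonal, all gradients are almost parallel to the first, the finetuned and jointly trained models are almost perfect, and the merged weights match joint training up to a vanishing relative error. The exponent $1/3$ is optimal for confident predictions, for all smooth convex losses in every dimension. We also show that $n$ examples can make the merged model collapse and recover $2^{\Omega(n)}$ times, and that deciding whether a range of epochs contains a good merge is NP-hard.

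## 1 Introduction

Model merging replaces several finetuned copies of a pretrained network by one model. Task arithmetic [1] does so by adding their weight displacements, called task vectors, to the pretrained weights. Its users must decide how long to finetune each copy.

Zhou et al. [2] approach this decision through gradient descent (GD). They prove that task arithmetic coincides with joint training after one epoch, and differs from it by $O(\eta^2)$ after any fixed number of epochs. For long runs they offer an empirical argument: the first gradient is the largest, later gradients point roughly the same way, and so early and late task vectors merge about equally well. They conclude that one epoch is often enough.

We ask how much of this picture can become a theorem about long runs. We work with linear classifiers, bounded inputs and cross-entropy loss, the depth-one case of the networks in [2]. Even there, arbitrarily good alignment gives no control of the merged accuracy. Convexity does limit how often the accuracy can change, and we find that limit up to a constant.

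Our contributions are:

- **Arbitrary Accuracy Curves:** Any pattern of $c(\eta K)^{1/3}$ accuracies occurs in prescribed windows of epochs, under all the favorable conditions listed in the abstract (Theorem 1).
- **Matching Upper Bound:** For smooth convex losses, a confident merged prediction reverses $O((\eta K)^{1/3})$ times (Theorem 2).
- **Hardness of Choosing the Epoch:** The number of reversals can be exponential in the number of examples, and detecting a good epoch is NP-hard (Theorem 3).

## 2 Merged Accuracy as a Function of Finetuning Time

As in [2], an epoch is one step of full-batch GD with fixed step size $\eta$.

**Notations.** An input $x$ with label $\pm1$ is represented by the signed example $z=\pm x$, with $\|z\|\le1$. Its *margin* under weights $\theta$ is $\langle z,\theta\rangle$. A *logistic task* $t$ is a finite multiset of examples. Its loss $\overline L_t(\theta)$ is the average of $\ell(\langle z,\theta\rangle)$, where $\ell(m)=\log(1+e^{-m})$. Its accuracy $\mathrm{acc}_t(\theta)$ is the fraction of positive margins.

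The *expert* $\theta_t^{(k)}$ results from $k$ epochs on $\overline L_t$, starting at $\theta_{\rm base}$. The task vectors and the merged model are
$$\tau_t^{(k)}=\theta_t^{(k)}-\theta_{\rm base},\qquad \theta_{\rm TA}^{(k)}=\theta_{\rm base}+\alpha\sum_{t=1}^T\tau_t^{(k)} .$$
The joint model $\theta_{\rm MT}^{(k)}$ results from $k$ epochs on $\sum_t\overline L_t$ with step size $\alpha\eta$. Our constructions use $\theta_{\rm base}=0$ and $\alpha=1$. Since the base is zero, the merged accuracy is the same for every $\alpha>0$.

> **Theorem 1.** For all $\varepsilon\in(0,1/4)$ and $\gamma>0$ there is $C_0$ with the following property. Let $\eta\in(0,1]$, let $K,N$ be positive integers with $\eta K\ge C_0N^3$, and let $a_{t,i}\in[0,1]$ be arbitrary for $t\in\{1,2\}$ and $1\le i\le N$. Then there are two jointly linearly separable logistic tasks in $\mathbb R^6$ such that:
>
> **(a)** Whenever $i-1+\varepsilon\le N(k-K)/K\le i-\varepsilon$,
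> $$\bigl|\mathrm{acc}_t(\theta_{\rm TA}^{(k)})-a_{t,i}\bigr|\le\varepsilon ,$$
> and all but an $\varepsilon$ fraction of the merged margins have absolute value at least $\gamma$.
>
> Moreover, at every epoch $1\le k\le 2K$:
>
> **(b)** Both $\mathrm{acc}_t(\theta_t^{(k)})$ and $\mathrm{acc}_t(\theta_{\rm MT}^{(k)})$ are at least $1-\varepsilon$.
>
> **(c)** The two task vectors have disjoint supports. The gradient $\nabla\overline L_t(\theta_t^{(k)})$ is no longer than $\nabla\overline L_t(\theta_{\rm base})$ and has cosine at least $1-\varepsilon$ with it.
>
> **(d)** $\|\theta_{\rm TA}^{(k)}-\theta_{\rm MT}^{(k)}\|\le C_0(\eta K)^{-1/3}\,\|\theta_{\rm MT}^{(k)}\|$.

Part (a) divides $[K,2K]$ into $N$ equal windows and prescribes each task's accuracy in each window, apart from short transitions.

### 2.1 What the First Epoch Does Not Determine

Theorem 1 is consistent with the expansion in [2], which fixes $k$ and lets $\eta\to0$. It limits what an extension to long runs could deliver. Part (c) grants both observations about the first gradient, and part (d) grants that task arithmetic approximates joint training throughout. The merged accuracy is still unconstrained.

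The one-epoch merge in Theorem 1 is necessarily good, because it equals $\theta_{\rm MT}^{(1)}$. Without the conditions on joint training, it can be bad.

> **Remark 1.** There are also tasks satisfying (a), (c) and the expert half of (b) for which $\mathrm{acc}_t(\theta_{\rm TA}^{(1)})\le\varepsilon$ for both $t$.

So, under arbitrarily good alignment, one epoch can be either far better or far worse than longer finetuning.

### 2.2 Proof Sketch

Each task trains three coordinates $u,v,y$ of its own. The full proof is in Appendix A.1.

**Stage 1: Writing a Signal into a Task Vector.** The coordinates $u$ and $v$ grow and saturate at different rates, so $v/u$ increases and serves as a clock. For $j=1,\dots,M$ we add two examples with margins
$$Mv-ju\pm(y-f_ju).$$
Their gradients in $y$ almost cancel unless $Mv/u$ is close to $j$. At that time they pull $y$ toward $f_ju$. Thus $y/u$ plays back any slowly varying sequence $f_j$.

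These examples disturb the clock little if each has weight a small multiple of $M^{-2}$. A pair of that weight needs time of order $M^2$ to move $y$. The $M$ pairs therefore need time $\eta K\approx M^3$.

**Stage 2: Reading the Signal after Merging.** Most examples of task 1 have margins $u_1+c\,y_2$, with coefficients $c$ that sum to zero. Their gradients in $y_2$ cancel exactly, so expert 1 leaves $y_2$ at zero and classifies them correctly. In joint training they hold $y_2$ near zero. In the merged model, $y_2$ is supplied by expert 2, and its value determines how many of them are misclassified.

### 2.3 Bounding the Number of Reversals

An example has $N$ *reversals of size $\gamma$* in a range of epochs if, at some $k_0<\dots<k_N$ in that range, its merged margin alternates in sign and has absolute value at least $\gamma$. Bounding the length of the GD path gives $N=O(\sqrt{\eta K})$. Convexity gives more.

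> **Theorem 2.** Let $\overline L_1,\dots,\overline L_T$ be nonnegative, convex and $\beta$-smooth, with $\eta\beta\le1$. The dimension, $\theta_{\rm base}$ and $\alpha>0$ are arbitrary. Write $\boldsymbol\tau^{(k)}=(\tau_1^{(k)},\dots,\tau_T^{(k)})$ and
> $$R=\min\Bigl\{\sqrt2\,\|\boldsymbol\tau^{(K)}\|,\ \bigl(\eta K\textstyle\sum_t\overline L_t(\theta_{\rm base})\bigr)^{1/2}\Bigr\}.$$
>
> **(i)** For every integer $m\ge1$, linear interpolation between at most $4m+2$ checkpoints reproduces every $\boldsymbol\tau^{(k)}$, $K\le k\le2K$, within distance $Rm^{-3/2}$.
>
> **(ii)** Every example has at most $1+(\alpha\sqrt T R/\gamma)^{2/3}$ reversals of size $\gamma$ in $[K,2K]$.

The proof, in Appendix A.2, shows that each deviation from uniform straight-line motion forces a drop in the gradient norm.

> **Corollary 1.** Fix $\gamma>0$. Over all pairs of logistic tasks with $\theta_{\rm base}=0$, $\alpha=1$ and $\eta\le1$, the largest number of reversals of size $\gamma$ in $[K,2K]$ is $\Theta((\eta K)^{1/3})$ as $\eta K\to\infty$. The exponent $3/2$ in Theorem 2(i) is also optimal.

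### 2.4 Many Reversals from Few Examples

Theorem 1 spends fresh examples on every window. Structured patterns need far fewer, because GD on a logistic loss can evaluate a circuit on the reading of its own clock.

> **Theorem 3.** Fix $\varepsilon\in(0,1/4)$ and $\eta=1$.
>
> **(i)** For every $m$ there are two logistic tasks with $O(m/\varepsilon)$ examples on which the merged accuracy alternates at least $2^m$ times between values at least $1-\varepsilon$ and values at most $\varepsilon$.
>
> **(ii)** Given two logistic tasks with rational data and integers $k_-\le k_+$ in binary, it is NP-hard to distinguish the following cases: some $k\in[k_-,k_+]$ gives merged accuracy at least $1-\varepsilon$ on both tasks; every such $k$ gives at most $\varepsilon$ on both.
>
> In both parts, each expert has accuracy at least $1-\varepsilon$ on its own task at every epoch $k\ge1$.

The proof is in Appendix A.3.

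## 3 Analysis and Discussion

### 3.1 Orthogonality Does Not Prevent Interference

The task vectors of Theorem 1 have no sign conflicts to resolve, since they share no coordinate. The damage comes from the response of one task's *inputs* to the other task's vector. This agrees with the measurements of Hidekel and Raviv [3], in which that response predicts accuracy drops much better than task-vector cosine does.

Giving each task its own positive coefficient does not repair the merge. In a window where both targets are zero, Equation (6) below shows that the task with the smaller coefficient still has accuracy at most $\varepsilon$.

### 3.2 Parameter Space Trajectory

First-epoch dominance describes finetuning by one direction. Theorem 2 and Corollary 1 say how much more is needed to recover merged predictions. For fixed $T$ and $\alpha$, of order $(\|\boldsymbol\tau^{(K)}\|/\gamma)^{2/3}$ checkpoints suffice to interpolate all margins on $[K,2K]$ within $\gamma$, and that many can be necessary. The required number is large only when the margins are small compared with the task vectors.

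## 4 Related work

**Task Vectors and Finetuning Time:** The closest work is [2]. Horoi et al. [4] trace the poor merging of long-trained experts to a small set of difficult examples. In Theorem 1, a vanishing fraction of the examples encodes the whole curve. Kozodoi et al. [5] find experimentally that the best duration depends on the merging method. Cao et al. [6] bound the distortion of merging fixed experts through the diameter of their representations. We know of no earlier result that prescribes merged accuracy over time or bounds its reversals.

**Prescribed Curves:** Our first question is modeled on the results that any nonincreasing convergence curve occurs for GMRES [7], and that generalization curves of linear regression can be designed as a function of dimension [8].

**Optimization Paths:** Regularization paths of support vector machines [9] and of the Lasso [10] can have exponentially many pieces. Hard problems can be encoded in the simplex method [11] and in online gradient descent [12]. Theorem 3 follows this line for full-batch GD on a fixed logistic loss, and it borrows repeated folding from Telgarsky [13]. Time regularity of order $3/2$ is known for evolution variational inequalities [14]. Lemma 4 is an elementary discrete relative of that result, and Corollary 1 shows that logistic regression already attains the exponent.

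## 5 Limitations and Future Work

**Limitations:** Our examples are worst-case and do not contradict the experiments in [2]. They use features on very different scales, and Theorem 1 concerns a finite run, not the limit at convergence. In Theorem 3, $k_+$ is exponentially large, so the theorem rules out efficient shortcuts but not the inspection of every checkpoint of a short run. Theorem 2 requires convex losses, and its second part requires margins linear in the weights.

**Future Work:** The optimal dependence on $\gamma$ for logistic tasks as $\gamma\to0$ remains open. So do the corresponding exponents for stochastic and adaptive optimizers.

## 6 Conclusion

Aligned gradients, orthogonal task vectors and a small relative gap to joint training do not determine whether a merge works. For logistic regression, the merged accuracy can follow any pattern of length proportional to $(\eta K)^{1/3}$, and no smooth convex loss allows confident predictions to reverse at a higher rate. A long-run accuracy guarantee for task arithmetic needs a further assumption, such as a bound on cross-task responses relative to the margins.

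## A Proofs

We specify an example by its margin, which is a linear form in the weights. Write $\sigma(m)=1/(1+e^{-m})$, so that $\ell'(m)=-\sigma(-m)$ and $\ell''=\sigma'$. Logistic task losses are convex and $1/4$-smooth.

We use two standard facts. Let $w_k$ be GD iterates on a convex $\beta$-smooth function $F$, with $\eta\beta\le1$ and $g_k=\nabla F(w_k)$. Cocoercivity gives $\langle g_k-g_{k+1},g_k\rangle\ge\|g_k-g_{k+1}\|^2$, that is, $\langle g_k,g_{k+1}\rangle\ge\|g_{k+1}\|^2$. Convexity gives $F(w_k)-F(w_{k+1})\ge\eta\langle g_k,g_{k+1}\rangle$. Hence, for $i\le j$,
$$\|g_j\|\le\|g_i\|,\qquad F(w_i)-F(w_j)\ge\eta(j-i)\|g_j\|^2. \tag{1}$$

### A.1 Proofs of Theorem 1 and Remark 1

**Constants.** Define $U(s)$ by $U+e^U=1+s$, so that $U(0)=0$ and $U'=\sigma(-U)$. Set $q=\lceil4/\varepsilon\rceil$ and $A=2q$. Choose $H$ with $U(H/2)=4q\gamma+2$, and put $b=\sigma(-8H)$. Choose an integer $B_1$ such that
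$$\rho_0:=\frac1{1+(q+1)B_1}\le\frac{\varepsilon b}{100},$$
and let $P_0=1-\rho_0$. An integer $B_2=B_2(\varepsilon,\gamma)\ge1$ is fixed in Lemma 3. Finally, set
$$M=\lfloor(\eta K)^{1/3}\rfloor,\qquad W=M/N,\qquad D=\sqrt{\eta K/H},\qquad h=H/K.$$

Below, $c$ and $C$ denote positive constants depending only on $\varepsilon,\gamma$. Increasing $C_0$ makes $W$ larger than any such constant. The same then holds for $M\ge W$, for $K/N\ge W$, and for $D/M$.

**The tasks.** Block $t$ of the weight vector is $(Du_t,Dv_t,Ay_t)$. In these coordinates, GD has step size $h$ for $u_t,v_t$ and $\eta/A^2$ for $y_t$. We drop the index $t$ and mark the other block by a prime.

Let $c_m=-1/(2m-1)$ for $1\le m\le q$, and $c_0=-\sum_{m\ge1}c_m\in[1,q]$. The task contains:

- *Probes:* $B_1B_2M^2$ copies of $u+c_my'$, for each type $0\le m\le q$.
- *Clock examples:* $B_2M^2$ copies of $v$.
- *Steering examples:* one copy of each of $Mv-ju\pm(y-f_ju)$, for $1\le j\le M$.

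The numbers $f_j\in[0,A]$ depend on the task and are chosen later. All examples have norm at most one when $W$ is large. All margins are positive when $(u,v,y)=(1,3,0)$ in both blocks, so the tasks are jointly separable.

Each task has $n=B_2M^2/\rho_0+2M$ examples. Put $\kappa=M^2/n$, which lies in $[\rho_0/(3B_2),\rho_0/B_2]$. The probes and clock examples have total weights $P=P_0(1-2\kappa/M)$ and $\rho=\rho_0(1-2\kappa/M)$. In particular, $P\ge1-\varepsilon/2$.

Since $\sum_mc_m=0$, the loss has zero derivative in $y'$ at $y'=0$. Each expert therefore stays in its own block.

Write $x_j=y-f_ju$. The steering examples contribute $n^{-1}\sum_j\omega_jx_j$ to the derivative in $y$, where
$$\omega_j=\int_{-1}^1\sigma'(Mv-ju+rx_j)\,dr\in(0,1/2]. \tag{2}$$

> **Lemma 1.** For $k\le2K$, both the expert run and the joint run satisfy $bh/4\le u^{(k+1)}-u^{(k)}\le2h$. In the expert run, $0\le y\le Au$. In the joint run, $|y|\le Ckh/M$, and every probe margin lies in $[u/2,3u/2]$.

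*Proof.* Let $\mu=\sigma'(6H)/(2q+2)$ and $Y_k=2Akh/(\mu M)$. We argue by induction on $k$, with $|y|\le Y_k$ as the hypothesis for the joint run.

The earlier increments give $bkh/4\le u\le2kh\le4H$. For large $M$ we have $qY_k\le bkh/8$, which proves the claim about probe margins. The probes thus contribute between $b/2$ and $1$ to $-\partial_u\overline L_t$. The steering examples contribute at most $2M(M+A)/n\le4\kappa\le b/4$ in absolute value. This gives the next increment of $u$.

In both runs the objective is $1/2$-smooth in the weights, so the update of $y$ is nondecreasing in $y$. It therefore preserves any interval on which the derivative in $y$ is nonpositive at the left endpoint and nonnegative at the right endpoint.

For the expert, $[0,Au]$ is such an interval by (2), and $u$ increases. In the joint run, the other task's probes contribute a derivative that vanishes at $y=0$. On $[-Y_k,Y_k]$ its slope is at least $\mu$, from type 1 alone. There $|x_j|\le2Au$, so the steering contribution is at most $MAu/n\le2Akh/M=\mu Y_k$ in absolute value. Thus $[-Y_k,Y_k]$ is preserved. ∎

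In both runs $|x_j|\le2Au\le C$. Since $e^{-|m|}/4\le\sigma'(m)\le e^{-|m|}$, we obtain
$$c\,e^{-|Mv-ju|}\le\omega_j\le C e^{-|Mv-ju|},\qquad \sum_j\omega_j|x_j|\le\frac{Cu}{1-e^{-u}}\le C. \tag{3}$$
At $k=0$ the last sum is zero.

Define the *reference run* $(\bar u,\bar v)$ as GD from zero, with step size $h$, on
$$G(u,v)=P\ell(u)+\rho\ell(v)+\frac2n\sum_{j=1}^M\ell(Mv-ju).$$
It does not depend on the $f_j$.

> **Lemma 2.** In both the expert run and the joint run, $\|(u,v)^{(k)}-(\bar u,\bar v)^{(k)}\|\le Ckh/M$ for $k\le2K$.

*Proof.* Because $\ell'$ is increasing,
$$|\ell'(m+x)+\ell'(m-x)-2\ell'(m)|\le|\ell'(m+x)-\ell'(m-x)|.$$
For steering pair $j$, the right side equals $\omega_j|x_j|$. By (3), the steering part of the $(u,v)$-gradient differs from that of $G$ at the same point by at most $CM/n\le C/M$. The probe parts agree in the expert run, and differ by at most $q|y'|\le C/M$ in the joint run.

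Each step is thus a GD step on $G$ plus an error of at most $Ch/M$. In the coordinates $(Du,Dv)$, the GD step is a step of size $\eta$ on a logistic task, so it is nonexpansive. Summing the errors proves the lemma. ∎

> **Lemma 3.** For a suitable $B_2$ and $K\le k\le2K$, we have $\bar u^{(k)}\ge4q\gamma+3/2$. The ratio $r_k=\bar v^{(k)}/\bar u^{(k)}$ lies in $(0,1)$ and increases by at least $c/K$ per epoch in this range.

*Proof.* Let $u_*(s)=U(P_0s)$ and $v_*(s)=U(\rho_0s)$. They solve $u_*'=P_0\sigma(-u_*)$ and $v_*'=\rho_0\sigma(-v_*)$. The reference run is the Euler scheme for this system, with each velocity perturbed by at most $4\kappa$. By Grönwall's inequality, its positions and difference quotients are within $O(\kappa+h)$ of the positions and velocities of $(u_*,v_*)$ at $s=kh\le2H$. The implied constant depends only on $H$.

Next,
$$\frac{sU'(s)}{U(s)}=\frac{U+e^U-1}{U(1+e^U)}=\int_0^1\frac{1+e^{rU}}{1+e^U}\,dr.$$
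This is strictly decreasing in $U>0$, since the integrand has logarithmic derivative $r\sigma(rU)-\sigma(U)<0$ for $r<1$. As $0<v_*<u_*$, it follows that $v_*'/v_*>u_*'/u_*$.

On $[H,2H]$, the quantities $v_*$, $u_*-v_*$ and $u_*v_*'-v_*u_*'$ therefore have positive lower bounds that do not depend on $B_2$. Also $u_*\ge4q\gamma+2$ there. Take $B_2$, and then $W$, large enough that the $O(\kappa+h)$ errors preserve half of each of the three lower bounds and change $u_*$ by at most $1/2$. The claims follow, the last one from
$$r_{k+1}-r_k=\frac{\bar u^{(k)}(\bar v^{(k+1)}-\bar v^{(k)})-\bar v^{(k)}(\bar u^{(k+1)}-\bar u^{(k)})}{\bar u^{(k)}\bar u^{(k+1)}}.\qquad∎$$

**Proof of (a).** Let $l_{t,i}$ be an integer nearest to $q(1-a_{t,i})$, and let $k_i=K+\lfloor iK/N\rfloor$. In the task other than $t$, set
$$f_j=2l_{t,i}\quad\text{if } Mr_{k_{i-1}}\le j<Mr_{k_i},$$
and set the remaining $f_j$ to zero. We follow the expert of that other task. Fix $i$, write $f=2l_{t,i}$, and consider epochs with
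$$i-1+\varepsilon/2\le N(k-K)/K\le i-\varepsilon. \tag{4}$$

These epochs are at least $\varepsilon K/(4N)$ away from $k_{i-1}$ and $k_i$. By Lemma 3, $Mr_k$ is at least $cW$ away from both ends of $[Mr_{k_{i-1}},Mr_{k_i}]\subset(0,M)$. By Lemmas 2 and 3, $u\ge4q\gamma+1$ and $|Mv/u-Mr_k|\le C$. After decreasing $c$, every integer $j$ within $cW$ of $Mv/u$ is therefore a steering index with $f_j=f$.

Put $e_k=y^{(k)}-fu^{(k)}$. Then (3) gives
$$\sum_j\omega_jx_j=\Omega_ke_k+O(e^{-cW}),\qquad c\le\Omega_k:=\sum_j\omega_j\le M/2 .$$
The lower bound on $\Omega_k$ comes from the index nearest to $Mv/u$.

One epoch changes $fu$ by at most $2Ah\le C\eta/M^3$. Since $n$ is within constant factors of $M^2$, we get
$$|e_{k+1}|\le(1-\lambda)|e_k|+C\lambda\bigl(e^{-cW}+1/M\bigr),\qquad\lambda=c\eta/M^2. \tag{5}$$
At the start of (4), $|e_k|\le4AH$. Every epoch in the window of (a) comes at least $\varepsilon K/(4N)$ steps later, and $\lambda\varepsilon K/(4N)\ge cW$. So $|e_k|\le C(e^{-cW}+1/M)$ throughout that window.

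By Lemma 2, the two experts' values of $u$ differ by $O(1/M)$. For large $W$, the probes of task $t$ thus have merged margins
$$u_t(1+c_m\tilde f),\qquad \tilde f\ge0,\quad|\tilde f-2l_{t,i}|\le\tfrac12 . \tag{6}$$
These are negative exactly for $1\le m\le l_{t,i}$, and all have absolute value at least $u_t/(4q)\ge\gamma$. The accuracy on probes is $1-l_{t,i}/(q+1)$, which is within $3/(2q)\le\varepsilon/2$ of $a_{t,i}$. The other examples have weight at most $\varepsilon/2$.

**Proof of (b).** By Lemma 1, all probes have positive margins in both runs for $k\ge1$.

**Proof of (c).** We showed above that the supports are disjoint, and (1) gives the norm claim. Consider $-D\nabla\overline L_t$ along the expert run, with the gradient taken in the weights. Its first coordinate is at least $b/4$. Its second has absolute value at most $\rho+2\kappa\le3\varepsilon b/100$. By (3), its third has absolute value at most $CD/n\le CM^{-1/2}\le\varepsilon b/100$. All these vectors lie within angle $\varepsilon/4$ of one direction, so any two have cosine at least $1-\varepsilon$.

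**Proof of (d).** Lemmas 1 and 2 give $\|\theta_{\rm TA}^{(k)}-\theta_{\rm MT}^{(k)}\|\le Ckh(D/M+1)$ and $\|\theta_{\rm MT}^{(k)}\|\ge Dbkh/4$. The ratio is at most $C/M$. ∎

**Proof of Remark 1.** Replace $y'$ by $Au'-y'$ in the probes, and replace each $f_j$ by $A-f_j$. Since $\sum_m c_m=0$, the experts still stay in their blocks, and the same analysis yields (6). After one epoch, $y_1=y_2=0$ and $u_1=u_2>0$, because the terms containing $f_j$ cancel in the gradient at zero. The merged probe margins are then $u(1+2qc_m)$, which is negative for every $m\ge1$. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

The stacked experts $w_k=(\theta_1^{(k)},\dots,\theta_T^{(k)})$ are GD iterates on $F(w)=\sum_t\overline L_t(\theta_t)$. This function is convex and $\beta$-smooth, so (1) applies.

> **Lemma 4.** For $i<j$ and $i\le k\le j$, the distance from $w_k$ to the linear interpolant of $w_i$ and $w_j$ at time $k$ is at most
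> $$\eta(j-i)\sqrt{(\|g_i\|^2-\|g_j\|^2)/2}.$$

*Proof.* The claim is trivial if $g_i=0$. Otherwise, let $n=j-i$ and let $\bar g$ be the mean of $g_i,\dots,g_{j-1}$. By (1) and convexity,
$$\eta n\|g_j\|^2\le F(w_i)-F(w_j)\le\eta n\|g_i\|\,\|\bar g\|.$$
Consequently,
$$V:=\frac1n\sum_{l=i}^{j-1}\|g_l-\bar g\|^2\le\|g_i\|^2-\frac{\|g_j\|^4}{\|g_i\|^2}\le2(\|g_i\|^2-\|g_j\|^2).$$
With $p=(k-i)/n$, the interpolation error is $-\eta\sum_{l=i}^{j-1}(\mathbf 1_{l<k}-p)(g_l-\bar g)$. By Cauchy–Schwarz, its norm is at most $\eta n\sqrt{p(1-p)V}\le\eta n\sqrt V/2$. ∎

We next show that
$$\eta K\|g_K\|\le R. \tag{7}$$
The bound by the second term of $R$ follows from (1) and $F\ge0$. For the first term, sum the standard inequality
$$2\eta\,(F(w_{k+1})-F(w_K))\le\|w_k-w_K\|^2-\|w_{k+1}-w_K\|^2$$
over $k<K$ and apply (1). This gives $\eta^2K(K-1)\|g_K\|^2\le\|\boldsymbol\tau^{(K)}\|^2$, which suffices for $K\ge2$. For $K=1$, use $\|g_1\|\le\|g_0\|$.

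**Proof of (i).** If $g_K=0$, the iterates are constant. Otherwise, label each epoch $k\in[K,2K]$ by
$$\Bigl(\lfloor m(k-K)/K\rfloor,\ \lfloor m(1-\|g_k\|^2/\|g_K\|^2)\rfloor\Bigr).$$
Both entries are nondecreasing and lie in $\{0,\dots,m\}$. The epochs therefore split into at most $2m+1$ intervals of constant label. Keep both endpoints of each. An interval has length at most $K/m$, and $\|g_k\|^2$ drops by at most $\|g_K\|^2/m$ along it. Apply Lemma 4 and (7).

**Proof of (ii).** Suppose there are $N\ge2$ reversals, and put $p=\lfloor N/2\rfloor$. For $1\le l\le p$, let $n_l=k_{2l}-k_{2l-2}$. At $k_{2l-1}$, the margin differs by at least $2\gamma$ from its linear interpolant between $k_{2l-2}$ and $k_{2l}$. The margin is affine and $\alpha\sqrt T$-Lipschitz in $w$. By Lemma 4, $\|g_k\|^2$ drops by at least $8\gamma^2/(\alpha^2T\eta^2n_l^2)$ on this interval.

Since $\sum_ln_l\le K$, we have $\sum_ln_l^{-2}\ge p^3/K^2$. The drops total at most $\|g_K\|^2$, so (7) gives $(2p)^3\le\alpha^2TR^2/\gamma^2$. ∎

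**Proof of Corollary 1.** Here $R\le\sqrt{2\eta K\log2}$, which gives the upper bound. For the lower bound, apply Theorem 1 with $\varepsilon=1/8$, $N=\lfloor(\eta K/C_0)^{1/3}\rfloor$, and targets alternating between $0$ and $1$. By (6), a probe of type 1 has $N-1$ reversals.

Along an interpolant through fewer than $N$ checkpoints, this probe's margin changes sign at most $N-2$ times. Such an interpolant must therefore err by at least $\gamma/\sqrt2\ge cRN^{-3/2}$ at some epoch. ∎

### A.3 Proof of Theorem 3

The notation of this subsection is local. Take a CNF formula with $m$ variables and $p\ge1$ clauses, each with at most three literals. Set
$$q=\lceil4/\varepsilon\rceil,\quad J=8m+p,\quad S=10^5p,\quad H=200S,\quad B=32(H+J).$$
Each task has a block of coordinates $u,y_0,\dots,y_J$. The two tasks are mirror images, and a prime marks the other block.

**The circuit.** Put $I=Sy_0$ and $x_1=S(u-2y_0)$. For $1\le i\le m$ and $a\in\{1,3,6,8\}$, define
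$$R_{i,a}=[10x_i-aI]_+-[10x_i-(a+1)I]_+,\qquad x_{i+1}=R_{i,1}-R_{i,8}.$$
The ramp $R_{i,a}$ rises from $0$ to $I$ as $x_i/I$ goes from $a/10$ to $(a+1)/10$. The positive literal of variable $i$ has value $R_{i,6}$, and its negation has value $I-R_{i,3}$. Each clause has violation $[I-\text{sum of its literal values}]_+$. Let $o$ be the sum of the violations.

There are $J$ brackets, which we call gates. Number them in order of evaluation and represent gate $j$ by the coordinate $y_j$. Every quantity above is then a linear form in $(u,y)$. The input $A_j$ of gate $j$ involves only $u,y_0,\dots,y_{j-1}$, and its coefficients have absolute sum at most $H$.

Call $(u,y)$ *valid* if
$$u\in[1/8,17],\qquad y_0\in[0.6,0.8],\qquad|y_j-[A_j]_+|\le3\quad(1\le j\le J).$$
At a valid point, each $R_{i,a}$ is within $6$ of the exact ramp of $x_i$. Hence $|x_1|\le17S$, $|x_i|\le S$ for $i>1$, and $|A_j|,|y_j|\le H$.

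**The tasks.** Each task contains:

- Three examples $y_0$, $y_0$ and $-y_0$.
- For each gate $j$, the three examples $jBu+y_j-2A_j$, $jBu+y_j$ and $jBu-y_j$.
- $3(J+1)$ groups of probes, each with $q$ *main probes* $u-40o'/S$ and one probe $u+40q\,o'/S$.

There are $n=3(J+1)(q+2)$ examples, and the main probes form a fraction $q/(q+2)\ge1-\varepsilon$.

Put $\Lambda=6H+2q$ and $\mu=e^{-18JB}/(4n)$. Choose a power $\delta$ of $1/2$, of polynomial bit length, with $\delta\le\mu/(100H\Lambda)$. The weights of a block are $(u/\delta,\Lambda y)$. All examples then have norm at most one and can be computed in polynomial time. Set $k_-=\delta^{-2}$ and $k_+=200\delta^{-2}$.

**Step 1: The clock.** The probes' coefficients in the other block sum to zero, so each expert stays in its own block. Every example has a nonnegative coefficient of $u$, and the probes have total weight at least $1/2$. Therefore
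$$u^{(k+1)}-u^{(k)}\ge\tfrac12\delta^2\sigma(-u^{(k)}).$$
In particular $u>0$ for $k\ge1$, which proves the claim about the experts.

The descent lemma gives $\sum_k\|g_k\|^2\le2\log2$, so $u^{(k)}\le\delta\sqrt{2k\log2}$. Since $\sigma(-1)/2>1/8$ and $100\,\sigma(-3)>3$, we obtain
$$1/8\le u^{(k_-)}<1.2,\qquad 3\le u^{(k_+)}\le17. \tag{8}$$
Also, (1) gives $\|g_k\|\le\delta$ for $k\ge k_-$.

**Step 2: All iterates in $[k_-,k_+]$ are valid.** Fix $u\in[1/8,17]$, and let $L$ be the expert's loss as a function of $y$. Consider the set where $y_0\in[0.62,0.78]$ and $|y_j-[A_j]_+|\le2$ for all $j\ge1$. The triangular change of variables $y_j\mapsto y_j-[A_j]_+$ maps it homeomorphically onto a box.

For $0\le j\le J$, the gates after $j$ contribute to $n\,\partial_{y_j}L$ at most
$$2HJ\,e^{3H-(j+1)Bu}\le0.01\,e^{-jBu}$$
in absolute value.

All gate margins are positive on this set, and $e^{-s}/2\le\sigma(-s)\le e^{-s}$ for $s\ge0$. Write $r=[A_j]_+$. At $y_j=r+2$, the three examples of gate $j$ contribute at least
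$$e^{-jBu}(e^{r+2}/2-2e^{r-2})\ge3e^{-jBu}.$$
At $y_j=r-2$, they contribute at most
$$e^{-jBu}(e^{r-2}-e^{r+2}/2)\le-3e^{-jBu}.$$
For $j=0$, the first three examples contribute $3\sigma(y_0)-2$. This is below $-0.04$ at $0.62$ and above $0.04$ at $0.78$.

Each partial derivative thus has opposite signs on the corresponding pair of opposite faces. The Poincaré–Miranda theorem states that a continuous map on a box with this property has a zero. So $\nabla L(y^*)=0$ for some $y^*$ in the set.

On the unit ball around $y^*$, the examples $y_0$ and $jBu-y_j$ have margins of absolute value at most $18JB$. They alone make $L$ $\mu$-strongly convex there. By convexity, $\|y-y^*\|>1/(2H)$ implies $\|\nabla L(y)\|\ge\mu/(2H)$. At the iterate, however, $\|\nabla L(y)\|\le\Lambda\delta<\mu/(2H)$. The iterate is therefore within $1/(2H)$ of $y^*$, and so it is valid.

**Step 3: All assignments are visited.** Put $\xi_i=x_i/I$. In $[k_-,k_+]$, each coordinate changes by at most $\delta$ per epoch, so $\xi_i$ changes by at most $400\delta<0.05$.

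Call an interval of epochs a *sweep* of $\xi_i$ if $\xi_i\le0.1$ at one end and $\xi_i\ge0.9$ at the other. By (8), $[k_-,k_+]$ is a sweep of $\xi_1$. Up to an error of $12/I<0.1$, the value of $\xi_{i+1}$ is $0$ when $\xi_i\notin(0.1,0.9)$, and is $1$ when $\xi_i\in[0.2,0.8]$.

Given a sweep of $\xi_i$, move inward from its low end until $\xi_i\ge0.2$ for the first time. This gives a sweep of $\xi_{i+1}$ on which $\xi_i\le0.25$. Moving inward from the high end until $\xi_i\le0.8$ gives a disjoint sweep of $\xi_{i+1}$ on which $\xi_i\ge0.75$.

By induction, every assignment is *visited*: at some epoch, $\xi_i\ge0.75$ for all its true variables and $\xi_i\le0.25$ for all its false ones.

**Step 4: The merged model evaluates the formula.** By symmetry, the main probes of both tasks have merged margin $u-40o/S$.

Suppose a satisfying assignment is being visited. Every clause has one literal of value at least $I-6$, and the others have value at least $-6$. Each clause gate is then at most $21$, so $o\le21p$. The main probes have positive margin, and the accuracy is at least $1-\varepsilon$.

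At any epoch in $[k_-,k_+]$, declare variable $i$ true if $\xi_i\ge1/2$. Suppose this assignment falsifies a clause. Its literals then have value at most $6$, so its gate is at least $I-21$. The other clause gates are at least $-3$, so $o\ge S/2$. The main probes have margin at most $17-20<0$, and the accuracy is at most $\varepsilon$.

This reduces 3-SAT to the problem in (ii). For (i), use $m+1$ variables and a single clause consisting of the last variable. Step 3 gives $2^m$ disjoint sweeps of $\xi_{m+1}$. Each contains an epoch of accuracy at least $1-\varepsilon$ and an epoch of accuracy at most $\varepsilon$. ∎
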